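# The Statistical Limits of Masked Self-Supervised Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masked self-supervised regression (SSR) predicts each coordinate of a data vector from the others by ridge regression. Its risk is known exactly when the sample size $n$ is proportional to the dimension $d$. We determine how much better any other learner, linear or not, can do on Gaussian data. Over covariances with variances at most one and approximation error at most $\ell$, the minimax learning curve for $n/d>1$ is the ridgeless SSR curve advanced by $d\ell/(1-\ell)$ samples. A scalar multiple of the ridgeless SSR matrix attains it, and one Jacobi ensemble is least favorable for all $d$ masks at once. Tuning the ridge penalty can leave twice the minimax excess risk. For an arbitrary population spectrum with randomly oriented eigenvectors, we then prove that tuned SSR is within a factor $1+\frac q3+\frac23\log\frac1{1-q}$ of the Bayes risk, where $q=\min(n/d,d/n)$. A moving-average spectrum shows that the logarithmic divergence cannot be removed.

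## 1 Introduction

Masked prediction turns one unlabeled sequence into many supervised examples: hide a coordinate, and use it as the label for the rest. The resulting tasks share their data and are all governed by the same joint distribution. A learner might therefore gain by solving them together.

Wortsman, Gerace, Loureiro and Lu (2026) analyze the learner that solves them separately, with one ridge regression per mask. They compute its limiting risk as $n/d\to\alpha$. For $\alpha>1$ and vanishing penalty, the risk is $L_{\rm App}\,\alpha/(\alpha-1)$, where $L_{\rm App}$ is the error with infinite data. Their results describe one algorithm, which leaves two questions open. *How much of this error is unavoidable? Can a different learner do much better on the same data?*

We answer both for Gaussian data, with no restriction on the learner. **Our main contributions** are:

- **Exact minimax risk:** We find the limiting minimax risk at every $\alpha$ and every level of approximation error, and give a tuning-free estimator that attains it. The lower bound uses a prior under which the sample covariance of predictable data has exactly the law of the sample covariance of a smaller sample of white noise.

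- **A bound for every spectrum:** When the eigenvectors are uniformly random, no learner improves on tuned SSR by more than an explicit factor depending only on $\alpha$. This holds on both sides of the interpolation threshold, uniformly over condition numbers.

- **Negative spikes and MA(1):** A negatively spiked covariance gives the exact worst case of tuned SSR, and shows that the above factor is sharp to first order in $1/\alpha$. A moving-average spectrum shows that its order of growth as $\alpha\to1$ is also sharp.

**Further Related Works:** The closed form of the SSR matrix also appears in Steck (2019). For a single regression, least squares is minimax when the signal is unrestricted (Mourtada, 2022). Ridge is asymptotically minimax at a given signal strength when the design covariance is known (Dicker, 2016).

The closest predecessor of our Theorem 1 is Dicker (2013). Building on Stein (1960), he computes the risk of rescaled least squares, makes the scaling adaptive, and proves asymptotic optimality among estimators equivariant under all invertible linear maps of the features. Our upper bound is his calculation averaged over masks. Our contribution is the lower bound, which covers all learners and all masks simultaneously. It does not follow from equivariant optimality, since the Hunt–Stein theorem fails for the general linear group. The prior relies on the matrix beta–gamma identity (Olkin and Rubin, 1964; Uhlig, 1994), and its posterior mean is a linear precision shrinker of the kind studied by Efron and Morris (1976).

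For random eigenvectors, the masked risk of a spectral filter reduces to the minimum-variance loss, whose optimal filter is known (Ledoit and Péché, 2011; Ledoit and Wolf, 2020). For a single regression, recent work identifies optimal filters in spiked models (Lecoiu et al., 2026), learns them from data (Lu et al., 2026), and characterizes when ridge is the best filter (Stark et al., 2026). We know of no earlier determination of the worst-case ratio over spectra, which is the subject of Theorem 2.

**Notation:** The vector $x^{(-k)}$ is $x$ without its $k$th entry. For a probability measure $H$, we write $H[g(t)]=\int g\,dH$. Limits in $d$ are taken with $n/d\to\alpha\in(0,\infty)$. We set $c=1/\alpha$ and $N=n+1$.

## 2 Setting

The rows of $X\in\mathbb R^{n\times d}$ and a test point $x$ are independent draws from $\mathcal N(0,\Sigma)$, with $\Sigma\succ0$. A *learner* $\hat x$ is a family of measurable, possibly randomized, predictions $\hat x_k(X,x^{(-k)})$. Its risk is
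$$R(\hat x,\Sigma)=\frac1d\sum_{k=1}^d\mathbb E\,(x_k-\hat x_k)^2 .$$
A data-dependent matrix $A$ with zero diagonal defines the learner $\hat x=A^\top x$. With $\hat\Sigma=X^\top X/n$, the SSR matrix is
$$\hat A_\lambda=I-(\hat\Sigma+\lambda I)^{-1}\big[\operatorname{diag}(\hat\Sigma+\lambda I)^{-1}\big]^{-1}.$$
We allow $\lambda=0$ when $n>d$, and set $\hat A_\infty=0$.

Let $\sigma_k^2=1/(\Sigma^{-1})_{kk}$ be the conditional variance of $x_k$ given $x^{(-k)}$. The approximation error is $L_{\rm App}(\Sigma)=\frac1d\sum_k\sigma_k^2$. For $\ell\in(0,1)$, define
$$\mathcal C(\ell)=\{\Sigma\succ0:\ \Sigma_{kk}\le1\text{ for all }k,\quad L_{\rm App}(\Sigma)\le\ell\}.$$

**Remark 1.** Bounding every variance prevents one mask from dominating the loss. A sharp lower bound on $\mathcal C(\ell)$ must make almost all the regressions hard at once, although their coefficients come from the columns of a single symmetric matrix $\Sigma^{-1}$.

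## 3 Main Results

Both lower bounds start from a Cramér–Rao inequality for one entry of the data matrix. Let $Y\in\mathbb R^{N\times d}$ be $X$ with the row $x^\top$ appended, and let $S=Y^\top Y/N$.

**Lemma 1.** Let $\Sigma$ have a prior invariant under orthogonal conjugation, with $\mathbb E\operatorname{Tr}(\Sigma+\Sigma^{-1})<\infty$. Put
$$\bar\Omega=\mathbb E[\Sigma^{-1}\mid Y],\qquad \mathcal I=\frac1d\,\mathbb E\operatorname{Tr}(\bar\Omega S\bar\Omega).$$
Then $\mathbb E(x_k-\hat x_k)^2\ge1/\mathcal I$ for every learner and every $k$.

The proof is in Appendix A.

### 3.1 The Minimax Risk

**Theorem 1 (Minimax risk).** For every $\alpha>0$ and $\ell\in(0,1)$,
$$\lim_{d\to\infty}\ \inf_{\hat x}\ \sup_{\Sigma\in\mathcal C(\ell)}R(\hat x,\Sigma)=L_{\rm mm}(\alpha,\ell):=\ell+\frac{\ell(1-\ell)}{(\alpha-1)_+(1-\ell)+\ell}.\tag{3.1}$$
For $\alpha\le1$, this equals $1$ and the zero predictor attains it. For $\alpha>1$, it is attained for all $\ell$ by the single estimator $\tau(\hat\ell\wedge1)\hat A_0$, where
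$$\tau(v)=\frac{1-v}{1-v+g_dv},\qquad g_d=\frac{d-1}{n-d},\qquad \hat\ell=\frac{n}{d(n-d+1)}\sum_k\frac1{(\hat\Sigma^{-1})_{kk}}.$$

The proof is in Appendix B. For $\alpha>1$, formula (3.1) can be written as
$$L_{\rm mm}(\alpha,\ell)=\ell\,\frac{\alpha'}{\alpha'-1},\qquad \alpha'=\alpha+\frac{\ell}{1-\ell}.$$
In the worst case, the best possible learner therefore saves asymptotically $d\ell/(1-\ell)$ samples over ridgeless SSR. The least favorable prior is the following Jacobi ensemble.

**Lemma 2.** Let $d+4\le\nu\le N$. Let $U\in\mathbb R^{N\times d}$ be a uniformly random matrix with orthonormal columns, let $U_1$ be its first $\nu$ rows, and set $\Sigma=\frac N\nu U_1^\top U_1$.

1. The matrix $S$ has the law of the sample covariance of $\nu$ independent $\mathcal N(0,I_d)$ vectors.
2. We have
$$\bar\Omega=\frac\nu NI+\Big(1-\frac\nu N\Big)S^{-1},\qquad \mathcal I=1+\Big(1-\frac\nu N\Big)^2\frac{d+1}{\nu-d-1}.$$
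3. If $\nu/d\to\beta\in(1,\alpha)$, then $\Sigma_{kk}\to1$ and $\sigma_k^2\to\frac{1-1/\beta}{1-1/\alpha}$ in probability, uniformly in $k$. Moreover, $\|\Sigma\|_{\rm op}$ and $\|\Sigma^{-1}\|_{\rm op}$ are bounded by constants with probability tending to one.

**Remark 2.** For $\alpha>1$, the hard instances are well conditioned, so they satisfy the assumptions of Wortsman et al. (2026). Since Lemma 1 holds mask by mask, the same prior also shows that rescaled least squares is asymptotically minimax among all predictors for a single regression with unknown design covariance, response variance at most $1$ and noise variance at most $\ell$.

**Remark 3.** Apply part 1 with $n$ in place of $N$. For every $\lambda$, the SSR matrix of these predictable data then has exactly the law of the SSR matrix of $\nu$ samples of white noise. The learned matrix cannot reveal this structure unless the sample size is also known.

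### 3.2 The Gap to the Bayes Risk for a Fixed Spectrum

A minimax bound leaves room for large gains on particular spectra. To study them, let $\Sigma=O\operatorname{diag}(t_1,\dots,t_d)O^\top$ with $O$ Haar distributed. Assume that the $t_j$ lie in a fixed interval $[1/K,K]$ and that their empirical law tends to $H$. Define
$$L_{\rm Bayes}=\limsup_{d\to\infty}\ \inf_{\hat x}\ \mathbb E_O R(\hat x,\Sigma).$$
The learner may know all the $t_j$.

Let $\kappa=\kappa(\lambda)>0$ solve
$$\lambda=\kappa\Big(1-cH\Big[\frac t{t+\kappa}\Big]\Big).\tag{3.2}$$
In this model, the risk formula of Wortsman et al. (2026, Theorem 1) becomes
$$L(\lambda):=\lim_{d\to\infty}\mathbb E_OR(\hat A_\lambda,\Sigma)=\frac{H[t/(t+\kappa)^2]}{H[1/(t+\kappa)]^2\,\big(1-cH[t^2/(t+\kappa)^2]\big)}.\tag{3.3}$$
Set $L_{\rm SSR}=\inf_{\lambda>0}L(\lambda)$. Let $f$ be the density on $(0,\infty)$ of the limiting spectral law of $\hat\Sigma$.

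**Proposition 1.** For $\alpha\ne1$, the upper limit defining $L_{\rm Bayes}$ is a limit, and
$$\frac1{L_{\rm Bayes}}=\frac1{L(0^+)}+\frac{4\pi^2}{3\alpha^2}\int_0^\infty sf(s)^3\,ds.\tag{3.4}$$

This is the value of the Ledoit–Péché filter, in a form suited to comparison with ridge. It is proved in Appendix C.

**Theorem 2 (Largest possible improvement).** Let $\Gamma(\alpha)$ be the supremum of $L_{\rm SSR}/L_{\rm Bayes}$ over all $H$ with compact support in $(0,\infty)$.

1. For $\alpha\neq1$ and $q=\min(\alpha,1/\alpha)$,
$$\Gamma(\alpha)\le1+\frac q3+\frac23\log\frac1{1-q}.$$
2. For $\alpha>1$, we have $\Gamma(\alpha)\ge1+1/\alpha$.
3. We have $\Gamma(1)=\infty$. As $\alpha\to1$ from either side,
$$\Gamma(\alpha)\ge\Big(\frac{\sqrt3}{2\pi}-o(1)\Big)\log\frac1{|\alpha-1|}.$$

Thus $\Gamma(\alpha)=1+1/\alpha+O(\alpha^{-2})$ for large $\alpha$, and $\Gamma(\alpha)\asymp\log(1/|\alpha-1|)$ near interpolation. The bounds are already close at moderate sample sizes: $1.5\le\Gamma(2)\le1.63$ and $1.2\le\Gamma(5)\le1.22$. Part 1 is proved in Appendix D. Parts 2 and 3 follow from the examples below.

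## 4 Case Studies

The proofs for this section are in Appendix E.

### 4.1 Negatively Spiked Covariance

Give a small fraction of directions a very small variance:
$$H_\epsilon=(1-\epsilon)\delta_1+\epsilon\,\delta_{\epsilon\ell/(1-\ell)}.$$
The approximation error $1/H_\epsilon[1/t]$ tends to $\ell$ as $\epsilon\to0$. To use these directions, ridge needs a penalty so small that it leaves all other directions unregularized.

**Proposition 2.** Let $\alpha>1$. As $\epsilon\to0$,
$$L_{\rm SSR}\to\min\Big\{1,\frac{\ell\alpha}{\alpha-1}\Big\},\qquad \liminf\frac1{L_{\rm Bayes}}\ge\frac{1-c}\ell+c.$$
This is the worst case for SSR:
$$\inf_{\lambda\in[0,\infty]}\ \limsup_{d\to\infty}\ \sup_{\Sigma\in\mathcal C(\ell)}R(\hat A_\lambda,\Sigma)=\min\Big\{1,\frac{\ell\alpha}{\alpha-1}\Big\}.\tag{4.1}$$

The excess of (4.1) over $\ell$ is the smaller of $1-\ell$ and $\ell/(\alpha-1)$. The excess of (3.1) is half their harmonic mean. Hence tuned SSR is never minimax for $\alpha>1$, and its worst-case excess risk can be reduced by a factor of at most two. The factor equals two at $\ell=1-1/\alpha$. The same choice of $\ell$ in Proposition 2 gives Theorem 2(2).

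### 4.2 Moving-Average Model of Order 1

Let $x_k=(\zeta_k-\rho\zeta_{k-1})/\sqrt\rho$, with independent standard normal $\zeta_k$ and $0<\rho<1$. Its limiting spectrum is the law of
$$t=b+2-2\cos\vartheta,\qquad \vartheta\sim{\rm Unif}[0,\pi],\qquad b=(1-\rho)^2/\rho.$$
Up to scale, this is the reciprocal of the AR(1) spectrum studied by Wortsman et al. (2026).

**Proposition 3.** For this spectrum, let $b\to0$ with $|\alpha-1|=o(\sqrt b)$. Then
$$L_{\rm SSR}\ge\frac43-o(1),\qquad L_{\rm Bayes}\le\frac{16\pi+o(1)}{3\sqrt3\,\log(1/b)}.$$

At $n=d$, no ridge penalty removes more than about a third of the variance, while a better filter removes almost all of it. Taking $\alpha=1$, or $b=(\alpha-1)^2\log^2|\alpha-1|$, gives Theorem 2(3).

**Remark 4.** This separation does not need a random rotation. By Lemma A.1, both ridge and the better filter have the same limiting risks on the moving-average process with periodic boundary conditions.

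## 5 Conclusion

We determined how far masked ridge regression can be improved on Gaussian data. In the worst case, the largest possible saving over ridgeless SSR is $d\ell/(1-\ell)$ samples, and rescaling the SSR matrix achieves it. For a fixed spectrum with random orientation, the possible gain is bounded away from $n=d$ and diverges logarithmically there. We have not determined the constant in front of this logarithm; our bounds are $\sqrt3/(2\pi)$ and $2/3$.

## A Preliminaries

### A.1 Proof of Lemma 1

We may assume $\mathbb E(x_k-\hat x_k)^2<\infty$. Write $\Omega=\Sigma^{-1}$. Given $\Sigma$, the variable $(\Omega x)_k$ is a centered Gaussian of variance $\Omega_{kk}$, and its covariance with $x_l$ is $\mathbf 1_{k=l}$. It is therefore conditionally independent of everything the learner sees, so
$$\mathbb E[(x_k-\hat x_k)(\Omega x)_k]=1.$$
The first factor depends only on $Y$ and the learner's randomness. We may thus replace $\Omega$ by $\bar\Omega$, and Cauchy–Schwarz gives $\mathbb E(x_k-\hat x_k)^2\ge1/\mathbb E(\bar\Omega x)_k^2$.

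By invariance of the prior, the denominator does not depend on $k$. Since $\bar\Omega$ is a function of $S$ and the rows of $Y$ are exchangeable, $\mathbb E\|\bar\Omega x\|^2=\mathbb E\operatorname{Tr}(\bar\Omega S\bar\Omega)=d\,\mathcal I$. ∎

### A.2 Random Matrix Facts

In the model of Section 3.2 we use three published results. They apply to $S$ as well as to $\hat\Sigma$.

**(F1)** (Silverstein, 1995.) The spectral law of $\hat\Sigma$ converges to a law $F$. For $\lambda>0$, or $\operatorname{Im}\lambda>0$, equation (3.2) has a unique solution $\kappa$ in the same domain, and
$$u(\lambda):=\int\frac{\lambda\,dF(s)}{s+\lambda}=H\Big[\frac\kappa{t+\kappa}\Big].$$

**(F2)** (Silverstein and Choi, 1995.) We have $F=(1-\alpha)_+\delta_0+f\,ds$ with $f$ continuous on $(0,\infty)$. The function $u$ extends continuously from the upper half-plane to the negative real axis.

**(F3)** (Rubio and Mestre, 2011.) For $\lambda>0$ and matrices $M$ of bounded trace norm that are deterministic given $\Sigma$,
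$$\operatorname{Tr}M\Big[(\hat\Sigma+\lambda I)^{-1}-\frac\kappa\lambda(\Sigma+\kappa I)^{-1}\Big]\to0\quad\text{in probability}.$$

The norm $\|\hat\Sigma\|_{\rm op}$ has bounded moments, and is bounded by a constant with probability tending to one. For the positive spectral measures below, convergence of the transforms $\int(s+\lambda)^{-1}$ therefore implies weak convergence. When $\alpha\neq1$, comparison with the Marchenko–Pastur law shows that $f$ has compact support in $(0,\infty)$.

Define
$$\theta=\frac\lambda\kappa=1-c+cu,\qquad T=H\Big[\frac1{t+\kappa}\Big]=\frac{u\theta}\lambda.$$
To treat both sides of $\alpha=1$ together, put $\Delta=|1-c|$ and $d\mu=cf\,ds$. The mass of $\mu$ is $r=\min(c,1)$. Set
$$z(\lambda)=\int\frac{\lambda\,d\mu(s)}{s+\lambda},\qquad P(z)=z(z+\Delta).$$
The pair $(cu,\theta)$ equals $(z,z+\Delta)$ if $c\le1$, and $(z+\Delta,z)$ if $c>1$. In both cases,
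$$cu\theta=P(z),\qquad cT=P(z)/\lambda.\tag{A.1}$$
Let $Z(s)$ and $\Theta(s)$ be the values of $z$ and $\theta$ at $\lambda=-s+i0$. Stieltjes inversion gives
$$\operatorname{Im}Z(s)=\operatorname{Im}\Theta(s)=\pi csf(s).\tag{A.2}$$

### A.3 Spectral Filters

Call $\varphi:[0,\infty)\to(0,\infty)$ admissible if it is bounded and continuous, with $\inf_s(1+s)\varphi(s)>0$. Define $A_\varphi=I-\varphi(\hat\Sigma)[\operatorname{diag}\varphi(\hat\Sigma)]^{-1}$. The next lemma transfers the calculation of Ledoit and Péché (2011) to the masked risk.

**Lemma A.1.** The expected risk of $A_\varphi$ tends to $\int\varphi^2d\xi\big/(\int\varphi\,dF)^2$, where
$$\int\frac{d\xi(s)}{s+\lambda}=\frac1c\Big(\frac1\theta-1\Big),\qquad F/K\le\xi\le KF.\tag{A.3}$$
The same limit holds for circulant $\Sigma$ whose eigenvalues satisfy the assumptions of Section 3.2.

*Proof.* Given $X$ and $\Sigma$, the loss is
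$$\frac1d\sum_k\frac{(\varphi(\hat\Sigma)\Sigma\varphi(\hat\Sigma))_{kk}}{\varphi(\hat\Sigma)_{kk}^2}.$$
In both models, $((\Sigma+\kappa I)^{-1})_{kk}\to T$ in probability. Hence (F3) with $M=e_ke_k^\top$ gives $\varphi(\hat\Sigma)_{kk}\to\int\varphi\,dF$. The summands are identically distributed and bounded by $C(1+\|\hat\Sigma\|_{\rm op})^2$, so in expectation we may replace the denominators by their limit.

The numerators average to $\frac1d\operatorname{Tr}\Sigma\varphi(\hat\Sigma)^2$. By (F3) with $M=\Sigma/d$, this tends to $\int\varphi^2d\xi$, where $\xi$ has transform $\frac\kappa\lambda H[t/(t+\kappa)]=(1/\theta-1)/c$. The comparison with $F$ follows from $I/K\preceq\Sigma\preceq KI$. ∎

For $\varphi(s)=1/(s+\lambda)$, differentiating (A.3) gives $\int\varphi^2d\xi=u'/\theta^2$. Therefore
$$L(\lambda)=\frac{u'(\lambda)}{T^2}=\frac{c\lambda^2z'(\lambda)}{P(z)^2},\tag{A.4}$$
which agrees with (3.3) by the chain rule.

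Next, approximate $dF/d\xi\in[1/K,K]$ in $L^2(F)$ by admissible filters. This gives $1/L_{\rm Bayes}\ge\int(dF/d\xi)\,dF$. By (A.2) and (A.3), $\xi$ has density $sf/|\Theta|^2$ on $\{f>0\}$. Thus, for every $\alpha$,
$$\frac1{L_{\rm Bayes}}\ge\int_0^\infty\frac{|\Theta|^2f}s\,ds+\frac{F(\{0\})^2}{\xi(\{0\})},\tag{A.5}$$
where the last term is omitted when $\alpha\ge1$.

## B The Minimax Risk

### B.1 Proof of Lemma 2

Let $G$ be an $N\times d$ standard Gaussian matrix and $G_1$ its first $\nu$ rows. Put $W=G^\top G$ and $W_1=G_1^\top G_1$. The polar factor $U=GW^{-1/2}$ is uniform and independent of $W$. Hence
$$B:=U_1^\top U_1=W^{-1/2}W_1W^{-1/2}$$
is independent of $W$, and its law is invariant under orthogonal conjugation.

*Part 1.* By this independence, $\nu S$ has the law of $B^{1/2}WB^{1/2}$. That matrix has the same eigenvalues as $W^{1/2}BW^{1/2}=W_1$. Both laws are invariant under conjugation, so they coincide.

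*Part 2.* The law of $Y$ is invariant under left multiplication by orthogonal matrices, so it is determined by the law of $Y^\top Y$. Wishart densities with $\nu$ and $N$ degrees of freedom and a common scale have ratio proportional to $\det^{-(N-\nu)/2}$. The density of $Y$ is therefore
$$p(Y)\propto\det(Y^\top Y)^{-(N-\nu)/2}\exp\Big(-\frac\nu{2N}\|Y\|_F^2\Big).$$
On the other hand, $p$ is a mixture of Gaussian likelihoods. Near any $Y$ of full column rank, these likelihoods and their gradients are bounded uniformly in $\Sigma$. Differentiating under the integral gives $-\nabla\log p(Y)=Y\bar\Omega$. Comparing the two gradients yields the formula for $\bar\Omega$.

Put $\gamma=\nu/N$. By part 1, $\mathbb ES=I$ and $\mathbb ES^{-1}=\frac\nu{\nu-d-1}I$. Hence
$$\mathcal I=\gamma^2+2\gamma(1-\gamma)+(1-\gamma)^2\frac\nu{\nu-d-1}=1+(1-\gamma)^2\frac{d+1}{\nu-d-1}.$$

*Part 3.* We have $\frac{\lambda_{\min}(W_1)}{\lambda_{\max}(W)}I\preceq B\preceq I$, and the ratio tends to $(\sqrt\beta-1)^2/(\sqrt\alpha+1)^2>0$.

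For the diagonal entries, construct the uniform frame by Gram–Schmidt instead, as $U=GD^{-1}$ with $D$ upper triangular. Then $B=D^{-\top}W_1D^{-1}$, so
$$B_{11}=\frac{(W_1)_{11}}{W_{11}},\qquad \frac1{(B^{-1})_{dd}}=\frac{1/(W_1^{-1})_{dd}}{D_{dd}^2}.$$
The two numerators are chi-square variables with $\nu$ and $\nu-d+1$ degrees of freedom. The two denominators are chi-square variables with $N$ and $N-d+1$ degrees of freedom. Exponential chi-square tail bounds, permutation invariance and a union bound give the stated limits. Since $\nu-d+1\ge5$, Cauchy–Schwarz also gives $\mathbb E\operatorname{Tr}\Sigma^{-1}<\infty$, as Lemma 1 requires. ∎

### B.2 Proof of Theorem 1: Lower Bound

Suppose first that $\alpha>1$. Choose $\beta\in(1,\alpha)$ by $1-1/\beta=\ell(1-c)$, and let $\nu=\lfloor\beta d\rfloor$. Lemma 2 gives
$$\mathcal I\to1+\frac{(1-\beta/\alpha)^2}{\beta-1}=1+\frac{(1-c)(1-\ell)^2}{\ell\,(1-(1-c)\ell)}=\frac1{L_{\rm mm}(\alpha,\ell)}.$$
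Multiply the random covariance by $1-\epsilon$, for a fixed $\epsilon\in(0,1)$. The event $E=\{\Sigma\in\mathcal C(\ell)\}$ then has probability tending to one. By Lemma 1, every learner has Bayes risk at least $(1-\epsilon)L_{\rm mm}-o(1)$.

It remains to discard $E^c$. Let $[\cdot]$ denote entrywise clipping to $[-m,m]$, and write $\|v\|_*^2=\frac1d\mathbb E\|v\|^2$ under the prior. For any learner,
$$\sup_{\Sigma\in\mathcal C(\ell)}R(\hat x,\Sigma)\ge\big\|([x]-[\hat x])\mathbf 1_E\big\|_*^2\ge\big\|[x]-[\hat x]\big\|_*^2-4m^2\,\mathbb P(E^c).$$
Moreover, $\|[x]-[\hat x]\|_*\ge\|x-[\hat x]\|_*-\|x-[x]\|_*$. The Bayes bound applies to the learner $[\hat x]$. Since $\Sigma\preceq(N/\nu)I$, the clipping error $\|x-[x]\|_*$ tends to zero as $m\to\infty$, uniformly in $d$. Let $d\to\infty$, then $m\to\infty$, then $\epsilon\to0$.

Now let $\alpha\le1$. The minimax risk is nonincreasing in $n$, so its lower limit is at least $L_{\rm mm}(\tilde\alpha,\ell)$ for every $\tilde\alpha>1$. Letting $\tilde\alpha\downarrow1$ gives the bound $1$. ∎

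### B.3 Proof of Theorem 1: Upper Bound

Only $\alpha>1$ needs proof. Column $k$ of $\hat A_0$ is the least-squares estimate $\hat a_k$ of the population coefficient $a_k$, and $\|a_k\|_\Sigma^2=\Sigma_{kk}-\sigma_k^2$. By Gaussian regression theory, $\hat a_k$ is unbiased and
$$\|\hat a_k-a_k\|_\Sigma^2\sim\sigma_k^2\,\chi^2_{d-1}/\chi^2_{n-d+2},$$
with independent chi-square variables. Its mean is $g_d\sigma_k^2$. For deterministic $\tau\in[0,1]$ and $\Sigma\in\mathcal C(\ell)$, it follows that
$$R(\tau\hat A_0,\Sigma)\le L_{\rm App}+(1-\tau)^2(1-L_{\rm App})+\tau^2g_dL_{\rm App},\tag{B.1}$$
with equality when $\tau=1$. The right side is nondecreasing in $L_{\rm App}$ and is minimized at $\tau=\tau(L_{\rm App})$. Its minimum is therefore at most
$$\ell+\frac{g_d\ell(1-\ell)}{1-\ell+g_d\ell}\to L_{\rm mm}(\alpha,\ell).$$

Finally, $n/(\hat\Sigma^{-1})_{kk}\sim\sigma_k^2\chi^2_{n-d+1}$, so $\hat\ell-L_{\rm App}=O(d^{-1/2})$ in $L^2$. The function $\tau(\cdot)$ is Lipschitz on $[0,1]$, uniformly for large $d$. The loss of $\tau\hat A_0$ is Lipschitz in $\tau\in[0,1]$ with constant $C(1+\frac1d\sum_k\|\hat a_k-a_k\|_\Sigma^2)$, which is bounded in $L^2$. By Cauchy–Schwarz, using $\hat\ell\wedge1$ in place of $L_{\rm App}$ changes the risk by $O(d^{-1/2})$, uniformly in $\Sigma$. ∎

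## C The Bayes Risk: Proof of Proposition 1

**Two identities.** For $j=2,3$, the function $z(\lambda)^j/\lambda^2$ is analytic in the upper half-plane and is $O(|\lambda|^{-2})$ at infinity. It is continuous up to the real axis, including at $0$, where $z$ is analytic and vanishes. Its integral over the real axis is therefore zero. Taking imaginary parts and using (A.2), we get
$$\int\frac{\operatorname{Re}Z}s\,f\,ds=0,\qquad \int\frac{3(\operatorname{Re}Z)^2-(\operatorname{Im}Z)^2}s\,f\,ds=0.\tag{C.1}$$

Let $f_{-1}=\int f(s)s^{-1}ds$. Since $z(\lambda)\sim cf_{-1}\lambda$ at zero, (A.4) gives $1/L(0^+)=\Delta^2f_{-1}$. By (C.1) and (A.2), the right side of (3.4) equals
$$J:=\Delta^2f_{-1}+\int\frac{|Z|^2}s\,f\,ds=\int\frac{(\Delta+2\operatorname{Re}Z)^2}s\,f\,ds.\tag{C.2}$$

**Attainability.** If $c<1$, then $\Theta=\Delta+Z$, and the right side of (A.5) equals $J$ by (C.1). If $c>1$, then $\Theta=Z$ and $F(\{0\})=\Delta/c$. Also $\xi(\{0\})=\lim_{\lambda\downarrow0}\lambda/(c\theta)=1/(c^2f_{-1})$, so the right side is again $J$.

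**Lower bound.** By Lemma 1, it suffices to prove $\limsup\mathcal I\le J$. Work in an eigenbasis of $S$, with eigenvalues $s_j$. The posterior of $\Omega=\Sigma^{-1}$ is its prior reweighted by $\exp(-\frac N2\sum_js_j\Omega_{jj})$. By invariance under sign changes, $\bar\Omega$ is diagonal, with entries $\eta_j\in[1/K,K]$.

Pair each $\Omega$ with its conjugate by the transposition $(i\,j)$. If $s_i\le s_j$, the member of the pair with $\Omega_{ii}\ge\Omega_{jj}$ has at least as much weight as the other. Hence $\eta_i\ge\eta_j$.

Define
$$\varrho_d=\frac1d\sum_js_j\delta_{s_j},\qquad \omega_d=\frac1d\sum_js_j\eta_j\delta_{s_j}\le K\varrho_d.$$
Then $\varrho_d\to\varrho:=sf\,ds$. By (F3), the bounded variable $\frac1d\operatorname{Tr}\Omega S(S+\lambda I)^{-1}$ tends to
$$H[1/t]-\kappa H[1/(t(t+\kappa))]=T(\lambda).$$
So does its conditional expectation $\int(s+\lambda)^{-1}d\omega_d$. Thus $\omega_d$ converges weakly in probability to a measure $\omega\le K\varrho$ with transform $T$. Inverting (A.1) gives $d\omega=(\Delta+2\operatorname{Re}Z)f\,ds$, that is,
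$$cT(\lambda)=\int\frac{\Delta+2\operatorname{Re}Z(s)}{s+\lambda}\,d\mu(s).\tag{C.3}$$

Partition $[0,\infty)$ into finitely many intervals $Q$ with $\varrho(Q)\le\epsilon$. On each interval, with $0/0=0$,
$$\frac1d\sum_{s_j\in Q}s_j\eta_j^2\le\frac{\omega_d(Q)^2}{\varrho_d(Q)}+\omega_d(Q)\operatorname{osc}_Q\eta.$$
Since $\eta$ is monotone, the oscillations sum to at most $K$. The first term is at most $K^2\varrho_d(Q)$, so it vanishes in the limit when $\varrho(Q)=0$. Summing over $Q$ and applying Cauchy–Schwarz gives
$$\frac1d\sum_js_j\eta_j^2\le\int\Big(\frac{d\omega}{d\varrho}\Big)^2d\varrho+K^2\epsilon+o_{\mathbb P}(1)=J+K^2\epsilon+o_{\mathbb P}(1).$$
The left side is at most $K^2\|S\|_{\rm op}$, so it is uniformly integrable. Take expectations and let $\epsilon\to0$. ∎

## D The Gap to the Bayes Risk: Proof of Theorem 2(1)

By (C.2),
$$\frac1{L_{\rm Bayes}}=\frac1{L(0^+)}+\Psi,\qquad \Psi=\frac1c\int\frac{|Z(s)|^2}s\,d\mu(s).\tag{D.1}$$
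The quantity $\Psi$ involves $z$ on the negative axis, whereas the ridge risk involves $z$ on the positive axis. We first relate the two.

**Step 1: a pointwise inequality.** For $\lambda>0$ and $f(s)>0$, we claim that
$$|Z(s)-z(\lambda)|^2\le P(z(\lambda))\,(1+s/\lambda).\tag{D.2}$$
The boundary value $w=-s/\Theta(s)$ of $\kappa$ is nonreal, and solves $-s=w(1-cH[t/(t+w)])$. Take imaginary parts of this equation, before and after dividing by $w$, to obtain
$$cH\Big[\frac{t^2}{|t+w|^2}\Big]=1,\qquad cH\Big[\frac{t|w|^2}{|t+w|^2}\Big]=s.$$
Put $V=cH[w/(t+w)]$ and $v=cH[\kappa/(t+\kappa)]=cu(\lambda)$. Expanding $t^2/|t+w|^2=|1-w/(t+w)|^2$ in the first identity gives
$$cH\Big[\frac{|w|^2}{|t+w|^2}\Big]=1-c+2\operatorname{Re}V.$$
By Cauchy–Schwarz,
$$|V|^2\le v\cdot cH\Big[\frac{(1+t/\kappa)|w|^2}{|t+w|^2}\Big]=v\,(1-c+2\operatorname{Re}V+s/\kappa).$$
Equivalently,
$$|V-v|^2\le v\,(1-c+v+s/\kappa)=v\theta\,(1+s/\lambda).$$
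Since $V-v=Z(s)-z(\lambda)$ and $v\theta=P(z(\lambda))$, this is (D.2).

**Step 2: integration.** Choose $\lambda=s$ in (D.2), expand the square, and use (A.1):
$$\frac{|Z(s)|^2}s\le\frac{z(s)}s\big(\Delta+2\operatorname{Re}Z(s)\big)+cT(s).$$
Now $z(s)/s=\int(s+s')^{-1}d\mu(s')$. By Fubini's theorem and (C.3), the first term on the right has $\mu$-integral $c\int T\,d\mu$. Hence
$$\Psi\le2\int T(s)\,d\mu(s).\tag{D.3}$$

**Step 3: using every ridge penalty.** By (A.4), for all $\lambda>0$,
$$\frac{L_{\rm SSR}}{\lambda^2}\le\frac{cz'(\lambda)}{P(z(\lambda))^2}.$$
Integrate over $\lambda\in[s,\infty)$, noting that $z(\infty)=r$, and multiply by $P(z(s))/c$. This gives
$$L_{\rm SSR}\,T(s)\le\Phi(z(s)),\qquad \Phi(y):=P(y)\int_y^r\frac{dy'}{P(y')^2}.\tag{D.4}$$
The function $\Phi$ extends continuously to $[0,r]$, with $\Phi(0)=1/\Delta$. It is convex, because $\Phi''(y)=2\int_y^rP^{-2}\ge0$.

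**Step 4: majorization.** We use the continuous form of Landau's (1953) inequality for tournament scores. Since $\frac s{s+s'}+\frac{s'}{s+s'}=1$, every measurable set $E$ satisfies
$$\int_Ez\,d\mu\ge\iint_{E\times E}\frac s{s+s'}\,d\mu\,d\mu=\frac{\mu(E)^2}2,$$
with equality for $E=(0,\infty)$. For $a\in[0,r]$, take $E=\{z<a\}$ to get
$$\int(a-z)_+\,d\mu\le a\mu(E)-\frac{\mu(E)^2}2\le\frac{a^2}2=\int_0^r(a-y)_+\,dy.$$
For affine functions in place of $(a-\cdot)_+$, the first and last integrals are equal. Every continuous convex function on $[0,r]$ is a uniform limit of affine functions plus nonnegative combinations of the functions $(a-\cdot)_+$. Therefore
$$\int\Phi(z(s))\,d\mu(s)\le\int_0^r\Phi(y)\,dy.\tag{D.5}$$

Finally, exchange the order of integration and use $r/(r+\Delta)=q$:
$$\int_0^r\Phi=\int_0^r\frac{y^3/3+\Delta y^2/2}{y^2(y+\Delta)^2}\,dy=\frac q6+\frac13\log\frac1{1-q}.$$
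Combining (D.3)–(D.5) gives $L_{\rm SSR}\Psi\le\frac q3+\frac23\log\frac1{1-q}$. Since $L_{\rm SSR}\le L(0^+)$, the claim follows from (D.1). ∎

## E Proofs for the Case Studies

### E.1 Proof of Proposition 2

We bound (3.3) in two ranges of $\kappa$. All error terms are uniform in $\kappa$ as $\epsilon\to0$.

Suppose $\kappa\le\sqrt\epsilon$. Then $1-cH_\epsilon[t^2/(t+\kappa)^2]\le1-c+o(1)$. Also, for any $H$, Cauchy–Schwarz gives
$$T^2\le H[1/t]\,H[t/(t+\kappa)^2].\tag{E.1}$$
Hence $1/L(\lambda)\le(1-c)/\ell+o(1)$.

Suppose $\kappa>\sqrt\epsilon$. Then
$$T\le\frac1{1+\kappa}+\frac\epsilon\kappa\le\frac{1+o(1)}{1+\kappa},\qquad H_\epsilon\Big[\frac t{(t+\kappa)^2}\Big]\ge\frac{1-\epsilon}{(1+\kappa)^2}.$$
Hence $1/L(\lambda)\le1+o(1)$.

The endpoint values $L(0^+)=1/((1-c)H_\epsilon[1/t])$ and $L(\infty)=H_\epsilon[t]$ attain these two bounds in the limit. This proves the formula for $L_{\rm SSR}$.

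In (3.4), the first term tends to $(1-c)/\ell$. Since $\Sigma-I$ has rank $\epsilon d+o(d)$, the law $F$ tends weakly to the Marchenko–Pastur law as $\epsilon\to0$. The functional
$$\int sf^3\,ds=\sup_{0\le\psi\in C_c(0,\infty)}\int s\,(3\psi^2f-2\psi^3)\,ds$$
is weakly lower semicontinuous. For $H=\delta_1$ we have $L_{\rm Bayes}=1$ and $1/L(0^+)=1-c$, so the second term of (3.4) equals $c$. Its lower limit along $H_\epsilon$ is therefore at least $c$.

The upper bound in (4.1) follows from the zero predictor and from (B.1) with $\tau=1$. For the lower bound, use $H_\epsilon$ with $\ell'<\ell$ in place of $\ell$. For small $\epsilon$, we have $\Sigma\preceq I$ and $L_{\rm App}(\Sigma)\to1/H_\epsilon[1/t]<\ell$ in probability. Thus $\Sigma\in\mathcal C(\ell)$ with probability tending to one. For each fixed $\lambda\in[0,\infty]$, the risk is bounded uniformly in $O$ and large $d$, and its average has limit at least $L_{\rm SSR}$. Let $\epsilon\to0$ and then $\ell'\uparrow\ell$. ∎

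### E.2 Proof of Proposition 3

For this spectrum, with principal square roots,
$$T=\frac1{\sqrt{\kappa+b}\,\sqrt{\kappa+b+4}},\qquad u=\kappa T,\qquad \lambda(\kappa)=(1-c)\kappa+c\kappa^2T.$$

**Ridge.** Write $u_\kappa=du/d\kappa=H[t/(t+\kappa)^2]$. By (A.4) and the chain rule,
$$\frac1{L(\lambda)}=(1-c)\frac{T^2}{u_\kappa}+c\kappa T^2\Big(1+\frac T{u_\kappa}\Big).$$
By (E.1), $T^2/u_\kappa\le H[1/t]\le1/(2\sqrt b)$. Also $\kappa T^2\le1/(\kappa+b+4)$, and
$$\frac{u_\kappa}T=1-\frac\kappa{2(\kappa+b)}-\frac\kappa{2(\kappa+b+4)}\ge\frac2{\kappa+b+4}.$$
For every $\lambda>0$, therefore,
$$\frac1{L(\lambda)}\le\frac{|1-c|}{2\sqrt b}+\frac{3c}4=\frac34+o(1).$$

**The optimal filter.** Put $h=(2s)^{2/3}$, and restrict $s$ to the range
$$b\log(1/b)\le h\le1/\log(1/b).$$
Uniformly in this range, and locally uniformly for $y$ in the upper half-plane, $\lambda(hy)/s\to y^{3/2}$.

The function $y^{3/2}+1$ has a simple zero at $y_0=e^{2\pi i/3}$. Fix a small disc around $y_0$. By Rouché's theorem, for small $b$ and all sufficiently small $\delta>0$, the equation $\lambda(hy)=s(-1+i\delta)$ has a root in this disc. By the uniqueness in (F1), this root is $\kappa(s(-1+i\delta))/h$. Letting $\delta\downarrow0$ in $\theta=\lambda/\kappa$, we obtain, uniformly in the range,
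$$\Theta(s)=\frac sh\big(e^{i\pi/3}+o(1)\big).$$
By (A.2) and $h^3=4s^2$, the integrand of (A.5) is
$$\frac{|\Theta|^2\operatorname{Im}\Theta}{\pi cs^2}=(1+o(1))\frac{\sqrt3}{8\pi s}.$$
The range of $s$ has logarithmic length $(\frac32+o(1))\log(1/b)$. Hence
$$\frac1{L_{\rm Bayes}}\ge\Big(\frac{3\sqrt3}{16\pi}-o(1)\Big)\log\frac1b.\qquad∎$$
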